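\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\IFO}{\mathcal{I}_{\mathrm{FO}}}
\newcommand{\gp}{g_{\mathrm{proxy}}}
\DeclareMathOperator{\avg}{avg}

\title{Bounding the ZOIF Error: A Short Proof Using One Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{ZOIF}, due to He, Jiang, Ye and Chang, estimates influence scores from
loss values alone. Its main theorem bounds the distance between these estimates
and the exact scores. The original proof uses two Taylor expansions with cubic
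remainders and compares two inverse Hessians through the resolvent identity. We
give a shorter, self-contained proof that needs neither. It has three steps:
(1) one probability estimate controls all input errors together; (2) one energy
inequality, evaluated at two points, controls both the length and the error of
the computed direction; and (3) a first-order Taylor bound converts these into
a score bound. The proof yields a smaller bound under weaker hypotheses. All
terms carrying the factor $L_H\alpha^2$ in the original statement disappear,
and the per-sample Hessians need not be Lipschitz.
\end{abstract}

\section{Introduction}

Influence functions (IFs) rank training samples by their predicted effect on a
target loss \citep{koh}. For a model with parameters $\theta_0$, the
first-order (\texttt{FOIF}) score of a sample $z_i$ is
\begin{equation}\label{eq:fo}
\IFO(z_i)=-m_p\,\nabla\ell(\theta_0,z_i)^\top H_0^{-1}\gp ,
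\end{equation}
where $H_0$ is the Hessian of the training objective and $\gp$ is the mean
gradient over $m_p$ proxy samples. Because derivatives of large language models
are costly in memory, \citet{zoif} introduced \texttt{ZOIF}, a zeroth-order
(ZO) method that approximates \eqref{eq:fo} by forward passes. Their Theorem~1
bounds its error for all scored samples at once.

The central difficulty is that \texttt{ZOIF} approximately solves a nonlinear
equation with noisy data, whereas $H_0^{-1}\gp$ solves a linear one. The
original proof inverts a path-averaged Hessian and compares that inverse with
$H_0^{-1}$. It also expands each difference quotient one order further than the
conclusion requires. This raises a question: \emph{Can the same constants be
reached without perturbing a matrix inverse and without higher-order
expansions?}

We show that they can. The key idea is to take the inner product of the
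nonlinear equation with the error vector. The curvature hypothesis then bounds
the error directly.

This paper makes three contributions:
\begin{itemize}
\item We prove Theorem~1 of \citet{zoif} at full strength in less than a page
(Appendix~\ref{app:main}), without invoking any result of that paper.
\item The same proof removes their per-sample Lipschitz-Hessian hypothesis and
their $L_H\alpha^2$ terms, and it divides their sampling term by $\sqrt2$.
\item Their low-rank theorem follows by a change of variables. The argument
also tolerates an active norm projection when the exact direction lies in the
projection ball.
\end{itemize}

\section{Related Work}

The closest work is \citet{zoif}, which contains the algorithm, the theorem and
the only earlier proof known to us. We keep two ingredients of that proof: the
second moment of a Gaussian sketch, and integration of the Hessian along the
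update segment. The remaining background falls into two groups.

\subsection{Error Analysis of Approximate IFs}

The auxiliary problem in \texttt{ZOIF} comes from DAUNCE \citep{daunce}.
\citet{fisher} give statistical and computational error bounds for IFs. In
meta-learning, \citet{zucchet} analyze a related finite-difference estimator
built from inexact minimizers. Testing a coercive equation against its own
error is the classical energy method. Our inequality \eqref{eq:energy} adapts
the proof of Strang's first lemma from finite element theory
\citep{strang,ciarlet}, and the sign argument in Remark~\ref{rem:proj} is
standard for variational inequalities \citep{lions}. We claim only their
application to this theorem.

\subsection{Accuracy of Zeroth-Order Gradients}

\citet{nesterov} analyze the Gaussian forward-difference estimator.
\citet{berahas} bound its error in probability by Chebyshev's inequality,
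assuming a Lipschitz gradient and no Lipschitz Hessian. Its limit at zero
radius is the forward gradient of \citet{baydin}. We rederive the one moment
identity that we need.

\section{Background and Problem Setup}

\subsection{Influence Functions}

Each loss $\ell(\cdot,z):\mathbb{R}^d\to\mathbb{R}$ is twice differentiable,
and $\cL$ is the mean loss over the candidate pool. Norms are Euclidean for
vectors and spectral for matrices. Write $g_z=\nabla\ell(\theta_0,z)$, so that
$\gp$ is the mean of $g_z$ over the proxy set. With
$H_0=\nabla^2\cL(\theta_0)$ and $v=H_0^{-1}\gp$, Eq.~\eqref{eq:fo} reads
$\IFO(z_i)=-m_p\langle g_{z_i},v\rangle$.

\subsection{Zeroth-Order Influence Estimation}

We recall the three steps of \texttt{ZOIF}. Fix a radius $\alpha>0$ and an
integer $K\ge1$, and denote difference quotients by
\[
D_h(z,x)=\frac{\ell(\theta_0+hx,z)-\ell(\theta_0,z)}{h}.
\]

\paragraph{Step 1: Gradients.}
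Take a batch $\cS$ of proxy samples and a batch $\cR$ of reference samples from
the pool. We condition on both throughout. In a batch $B\in\{\cS,\cR\}$, each
sample $z$ receives $K$ directions $u\sim\mathcal N(0,I_d)$, and all $|B|K$
directions are independent. No independence between the two batches is assumed.
Let $\avg_B$ denote the mean over these $|B|K$ pairs $(z,u)$. The estimated and
exact batch gradients are
\[
\tilde g_B=\avg_B\big[D_{2\alpha}(z,u)\,u\big],\qquad g_B=\avg_B[g_z].
\]
The subsampling errors are $\varepsilon_{\mathrm{sub}}=\|g_\cS-\gp\|$ and
$\varepsilon_{\mathrm{ref}}=\|g_\cR-\nabla\cL(\theta_0)\|$.\footnote{\citet{zoif}
write $q_p$, $q_0$, $\tilde g_{\mathrm{proxy}}$, $\tilde g_0$ for $|\cS|$,
$|\cR|$, $\tilde g_\cS$, $\tilde g_\cR$, and count the computation of
$\tilde g_0$ as part of Step~2.}

\paragraph{Step 2: Direction.}
A ZO solver, with its norm projection inactive, returns a vector $\Delta$
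satisfying
\begin{equation}\label{eq:res}
\|\nabla\cL(\theta_0+\Delta)-\tilde g_\cS-\tilde g_\cR\|\le\tau .
\end{equation}
As in the original theorem, this residual bound is a hypothesis. Nothing else
about the solver is used.

\paragraph{Step 3: Scores.}
Each scored sample $z_i$ receives $w_i=-m_pD_\alpha(z_i,\Delta)$.

\section{Methodology}

\subsection{Decomposition of the Error Analysis}

We organize the proof around the change of gradient along the update,
\[
b=\nabla\cL(\theta_0+\Delta)-\nabla\cL(\theta_0),
\]
and write $H_t=\nabla^2\cL(\theta_0+t\Delta)$ for $0\le t\le1$. Each step of
the algorithm then has one matching estimate.
\begin{itemize}
\item First, $b$ is close to $\gp$. Only this estimate involves probability.
\item Second, $\|b-H_0x\|$ controls $\|\Delta-x\|$ for every $x$, up to a
curvature term. Taking $x=0$ bounds the length of $\Delta$, and taking $x=v$
bounds its error.
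\item Third, these two quantities bound the error of every score.
\end{itemize}

\subsection{Theoretical Properties}

We state the bound in the full parameter space and then in a subspace.
Appendix~\ref{app} contains the proofs.

\subsubsection{Deviation Between \texttt{ZOIF} and \texttt{FOIF}}

The constants below satisfy $M,G,\mu>0$ and $L_H\ge0$.

\begin{assumption}\label{a:M}
The bound $\|\nabla^2\ell(\cdot,z)\|\le M$ holds on
$[\theta_0,\theta_0+2\alpha u]$ for each pair $(z,u)$ of Step~1, and on
$[\theta_0,\theta_0+\alpha\Delta]$ for each scored $z$.
\end{assumption}

\begin{assumption}\label{a:G}
All proxy, reference and scored samples have $\|g_z\|\le G$.
\end{assumption}

\begin{assumption}\label{a:mu}
$H_t\succeq\mu I$ for $0\le t\le1$.
\end{assumption}

\begin{assumption}\label{a:L}
$\|H_t-H_0\|\le L_Ht\|\Delta\|$ for $0\le t\le1$.
\end{assumption}

Each assumption is implied by the one with the same number in \citet{zoif}.
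Their Assumption~4 also requires the per-sample Hessians to be Lipschitz on the
segments of Assumption~\ref{a:M}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:res} and Assumptions~\ref{a:M}--\ref{a:L} hold, and let
$0<\delta_0<1$. With probability at least $1-\delta_0$ over the Gaussian
directions, all scored samples $z_i$ satisfy
\[
|\IFO(z_i)-w_i|\le\Phi(E):=\frac{m_pGE}{\mu}
+\frac{m_pL_HG^2(G+E)}{2\mu^3}
+\frac{m_pM\alpha}{2}\Big(\frac{G+E}{\mu}\Big)^2,
\]
where
\[
E=\varepsilon_{\mathrm{sub}}+\varepsilon_{\mathrm{ref}}+\tau
+\sum_{B\in\{\cS,\cR\}}\bigg(G\sqrt{\frac{d+1}{|B|K\delta_0}}
+\alpha M\avg_B\|u\|^3\bigg).
\]
\end{theorem}

Theorem~1 of \citet{zoif} makes the same assertion with the right-hand side
\begin{equation}\label{eq:old}
\Phi(E_\tau)+\frac{m_pL_H\alpha^2}{6}\Big(\frac{G+E_\tau}{\mu}\Big)^3,
\end{equation}
where
\[
E_\tau=\varepsilon_{\mathrm{sub}}+\varepsilon_{\mathrm{ref}}+\tau
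+\sum_{B\in\{\cS,\cR\}}\bigg(G\sqrt{\frac{2(d+1)}{|B|K\delta_0}}
+\alpha M\avg_B\|u\|^3+\frac{2L_H\alpha^2}{3}\avg_B\|u\|^4\bigg).
\]
Since $\Phi$ is increasing and $E\le E_\tau$ for every outcome,
Theorem~\ref{thm:main} implies their theorem.

\subsubsection{Deviation under Low-Rank Hessian Structure}

When the algorithm runs in a subspace, positive curvature is needed only there.

\begin{assumption}\label{a:low}
For some $U\in\mathbb{R}^{d\times r}$ with $U^\top U=I_r$, the vector $\Delta$
lies in the range of $U$, and Step~1 uses directions $u=Uq$ with
$q\sim\mathcal N(0,I_r)$, independent within each batch. Moreover,
$U^\top H_0U\succeq\mu I$ and $\int_0^1U^\top H_tU\,dt\succeq\mu I$.
\end{assumption}

\begin{theorem}\label{thm:low}
With Assumption~\ref{a:low} in place of Assumption~\ref{a:mu},
Theorem~\ref{thm:main} holds after replacing $d$ by $r$ in $E$, and $H_0^{-1}$
by $U(U^\top H_0U)^{-1}U^\top$ in \eqref{eq:fo}.
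\end{theorem}

By the same comparison with \eqref{eq:old}, this implies Theorem~2 of
\citet{zoif}.

\section{Comparison of the Proofs}

Both proofs are elementary, and Table~\ref{tab} lists where they differ. The
main saving is in Step~2, where one integral inequality replaces all the
estimates on the inverse of the averaged Hessian. The other saving comes from
noticing that Assumption~\ref{a:M} holds along whole segments. It therefore
bounds the entire first-order Taylor remainder, and no cubic term has to be
carried through the argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.44\textwidth}p{0.28\textwidth}@{}}
\toprule
Task & \citet{zoif} & This paper\\
\midrule
Difference quotients & Two expansions with cubic remainders, using Lipschitz
per-sample Hessians & The first-order bound \eqref{eq:taylor}\\
Sampling error & One event per batch and a union bound & One event for the sum\\
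Length of $\Delta$ & Inversion of the averaged Hessian
& \eqref{eq:energy} at $x=0$\\
Error of $\Delta$ & Split into two terms, with the resolvent identity for a
difference of inverses & \eqref{eq:energy} at $x=v$\\
\bottomrule
\end{tabular}
\caption{Ingredients that differ between the two proofs.}
\label{tab}
\end{table}

\section{Conclusion}

The \texttt{ZOIF} deviation theorem follows from a Gaussian second moment, a
first-order Taylor bound and one energy inequality. This route is shorter than
the original, assumes less and gives a smaller bound. Like the original, it
takes the solver residual $\tau$ as given and makes no claim about the
convergence of the solver.

\clearpage
\appendix

\section{Theoretical Results and Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

On any segment $[\theta_0,\theta_0+hx]$ covered by Assumption~\ref{a:M},
Taylor's theorem gives
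\begin{equation}\label{eq:taylor}
|D_h(z,x)-\langle g_z,x\rangle|\le\tfrac12Mh\|x\|^2 .
\end{equation}

\paragraph{Step 1: Gradient Error.}
For fixed $g$ and $u\sim\mathcal N(0,I_d)$, the vector $\langle g,u\rangle u$
has mean $g$. Rotating $g$ onto the first axis and using $\mathbb Eu_1^4=3$, we
get
\[
\mathbb E\|\langle g,u\rangle u-g\|^2
=\|g\|^2\big(\mathbb E[u_1^2\|u\|^2]-1\big)=(d+1)\|g\|^2 .
\]
Thus $N_B=\avg_B[\langle g_z,u\rangle u-g_z]$, a mean of $|B|K$ independent
centered vectors, has $L^2$ norm at most $\sigma_B=G\sqrt{(d+1)/(|B|K)}$. Hence
$N_\cS+N_\cR$ has $L^2$ norm at most $\sigma_\cS+\sigma_\cR$. By Chebyshev's
inequality,
\[
\|N_\cS+N_\cR\|\le(\sigma_\cS+\sigma_\cR)/\sqrt{\delta_0}
\]
with probability at least $1-\delta_0$. Fix an outcome in this event; the rest
of the proof is deterministic. By \eqref{eq:taylor} with $h=2\alpha$, the
vector $\tilde g_B-g_B$ is within $\alpha M\avg_B\|u\|^3$ of $N_B$. The
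identity
\[
b-\gp=\big(\nabla\cL(\theta_0+\Delta)-\tilde g_\cS-\tilde g_\cR\big)
+\sum_B(\tilde g_B-g_B)+(g_\cS-\gp)+\big(g_\cR-\nabla\cL(\theta_0)\big)
\]
and \eqref{eq:res} now give $\|b-\gp\|\le E$.

\paragraph{Step 2: Direction Error.}
Let $x\in\mathbb{R}^d$ and $y=\Delta-x$. Since $b=\int_0^1H_t(y+x)\,dt$,
Assumptions~\ref{a:mu} and~\ref{a:L} give
\begin{equation}\label{eq:test}
\langle y,b-H_0x\rangle
=\int_0^1\Big(\langle y,H_ty\rangle+\langle y,(H_t-H_0)x\rangle\Big)dt
\ge\mu\|y\|^2-\tfrac12L_H\|\Delta\|\,\|x\|\,\|y\| .
\end{equation}
Apply Cauchy--Schwarz on the left and divide by $\|y\|$. This yields the energy
inequality
\begin{equation}\label{eq:energy}
\mu\|\Delta-x\|\le\|b-H_0x\|+\tfrac12L_H\|\Delta\|\,\|x\|,
\end{equation}
which is trivially true if $y=0$. Since $\|\gp\|\le G$, we have $\|b\|\le G+E$
and $\|v\|\le G/\mu$. Taking $x=0$ and then $x=v$ gives
\begin{equation}\label{eq:two}
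\|\Delta\|\le\frac{G+E}{\mu},\qquad
\|\Delta-v\|\le\frac{E}{\mu}+\frac{L_HG(G+E)}{2\mu^3}.
\end{equation}

\paragraph{Step 3: Score Error.}
For every scored $z_i$, inequality \eqref{eq:taylor} with $h=\alpha$ gives
\[
|\IFO(z_i)-w_i|=m_p\big|D_\alpha(z_i,\Delta)-\langle g_{z_i},v\rangle\big|
\le m_pG\|\Delta-v\|+\tfrac12m_pM\alpha\|\Delta\|^2 .
\]
By \eqref{eq:two}, the right-hand side is at most $\Phi(E)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

The proof above uses Assumption~\ref{a:mu} only through $H_0\succeq\mu I$ and
$\int_0^1H_t\,dt\succeq\mu I$. Apply it to the losses
$\xi\mapsto\ell(\theta_0+U\xi,z)$ on $\mathbb{R}^r$, with base point $0$,
directions $q$ and update $U^\top\Delta$. All exact and estimated gradients are
multiplied by $U^\top$, and every Hessian $H$ becomes $U^\top HU$. These maps do
not increase norms. Hence \eqref{eq:res} and Assumptions~\ref{a:M}, \ref{a:G}
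and~\ref{a:L} persist, and the subsampling errors do not grow.
Assumption~\ref{a:low} supplies the two curvature bounds. Finally,
$\|q\|=\|u\|$, the scores $w_i$ are unchanged, and the exact score becomes
$-m_p\,g_{z_i}^\top U(U^\top H_0U)^{-1}U^\top\gp$. \qed

\section{Supplementary Remarks}

Neither remark is needed for the proofs above.

\begin{remark}[Active projection]\label{rem:proj}
Suppose the solver is confined to a ball of radius $\rho$ and stops with
$\|\Delta\|=\rho$. Approximate stationarity then means that, for some
multiplier $\nu\ge0$,
\[
\|\nabla\cL(\theta_0+\Delta)+\nu\Delta-\tilde g_\cS-\tilde g_\cR\|\le\tau .
\]
If $\|v\|\le\rho$, Theorem~\ref{thm:main} holds with this condition in place of
\eqref{eq:res}. Indeed, Step~1 gives $\|b+\nu\Delta-\gp\|\le E$. For
$\|x\|\le\rho$ we have $\langle\Delta-x,\nu\Delta\rangle\ge0$, so the lower
bound in \eqref{eq:test} survives the replacement of $b$ by $b+\nu\Delta$. This
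covers $x=0$ and $x=v$, and the rest of the proof is unchanged.
\end{remark}

\begin{remark}[Steps 2 and 3 have sharp constants]
These steps derive the bound $\Phi(E)$ from $\|b-\gp\|\le E$, and none of the
three coefficients in that implication can be lowered. Take $d=1$ and
$\theta_0=0$. Use one proxy sample with loss $G\theta$ and one pool sample with
loss $-G\theta+\mu\theta^2/2+L_H\theta^3/6$, where $L_H>0$. For $0<E<G$, choose
$\Delta>0$ so that $b=\mu\Delta+L_H\Delta^2/2=G-E$. On the scoring segment we
may take $M=\mu+L_H\alpha\Delta$. Direct substitution gives
\[
\IFO(z_1)-w_1=\frac{GE}{\mu}+\frac{L_HG\Delta^2}{2\mu}
+\frac{\alpha\Delta^2}{2}\Big(\mu+\frac{L_H\alpha\Delta}{3}\Big).
\]
As $E,L_H,\alpha\to0$ we have $\Delta\to G/\mu$, so the ratio of each term to
the corresponding term of $\Phi(E)$ tends to $1$. When $E$, $L_H$ and $\alpha$
vanish at the same rate, the three terms have the same order. Lowering any one
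coefficient would therefore make the implication false.
\end{remark}

\end{document}
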